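\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Nor}{N}
\DeclareMathOperator{\capa}{Cap}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Anti-concentration of the Shepp $p$-product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shepp's product $XY/\sqrt{X^2+Y^2}$ preserves centered normal distributions. It is the case $p=2$ of the Shepp $p$-product of Guo and Lim, which preserves centered Cauchy distributions when $p=1$ and exponential distributions when $p=\infty$. In all three cases the maximum of the density is additive. We determine what remains of this rule for arbitrary independent factors, taken to be positive if $p$ is finite and not an integer. If their densities are bounded by $m_1,\dots,m_n$, the largest possible density of the product is $\|m\|_q$ up to an absolute constant, where $q=\min(1,2p/(p+2))$. So additivity survives as a dimension-free inequality exactly when $p\ge2$. The critical case is a theorem on sums that needs no regular variation: if independent summands have densities at most $m_i|u|^{-3/2}$, then their sum has density at most $C(m_1+\dots+m_n)|u|^{-3/2}$. The Shepp $1$-product is the conductance of resistors in series, and we extend our result to every finite network with independent positive conductances of bounded density. There a $4$-capacity determines the largest possible density of the effective conductance to within a factor of $\sqrt{2\pi}$.
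\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X\sim\Nor(0,\sigma_1^2)$ and $Y\sim\Nor(0,\sigma_2^2)$ be independent. Shepp \cite{Shepp} found that $XY/\sqrt{X^2+Y^2}$ is distributed as $\Nor(0,\sigma^2)$, with $1/\sigma=1/\sigma_1+1/\sigma_2$. Guo and Lim \cite{GL} recently placed this operation in a family, the Shepp $p$-products, given for positive factors by
\begin{equation}\label{eq:Sp}
S_p(X_1,\dots,X_n)=\bigl(X_1^{-p}+\dots+X_n^{-p}\bigr)^{-1/p},\qquad S_\infty(X_1,\dots,X_n)=\min_i X_i .
\end{equation}
They showed that $S_1$ preserves Cauchy distributions and that $S_\infty$ preserves exponential distributions. They also proved characterizations and limit theorems, and applied $S_1$ to random resistors in series.

Write $M(X)$ for the essential supremum of the density of $X$. Take independent centered Cauchy factors for $p=1$, centered normal factors for $p=2$, and exponential factors for $p=\infty$. The three formulas in \cite{GL} for the parameter of the product then become a single formula,
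\begin{equation}\label{eq:add}
M\bigl(S_p(X_1,\dots,X_n)\bigr)=M(X_1)+\dots+M(X_n).
\end{equation}
Sums of independent normal variables obey a similar rule, namely that $M^{-2}$ is additive. By theorems of Rogozin \cite{Rogozin} and Ball \cite{Ball}, that rule holds for \emph{all} independent summands as an inequality \cite{BC}:
\begin{equation}\label{eq:RB}
M(X_1+\dots+X_n)\le\sqrt2\,\bigl(M(X_1)^{-2}+\dots+M(X_n)^{-2}\bigr)^{-1/2}.
\end{equation}
This has been extended to linear maps of higher rank \cite{LPP,RV}.

We ask whether \eqref{eq:add} likewise holds as an inequality for all independent factors, with a constant free of $n$. As far as we know the question has not been considered before. Our results are as follows.

\subsection*{The threshold $p=2$}
The answer is yes for $p\ge2$ and no for $p<2$, so Shepp's original product is the critical one. More precisely, we show in Section~\ref{sec:density} that, over independent positive factors with $M(X_i)\le m_i$,
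\[
\|m\|_q\le\sup M\bigl(S_p(X_1,\dots,X_n)\bigr)\le C\|m\|_q,\qquad q=\min\Bigl(1,\frac{2p}{p+2}\Bigr).
\]
Here $\|m\|_q=(\sum m_i^q)^{1/q}$, and $C$ depends on none of $p$, $n$, $m$. The upper bound also holds for signed factors if $p$ is an integer or $\infty$.

\subsection*{Sums of heavy-tailed variables}
The upper bound comes from a local estimate for sums. Let $0<\alpha\le1$, and let independent summands have densities at most $m_i|u|^{-1-\alpha}$. We prove that the bound $C\|m\|_1|u|^{-1-\alpha}$ for the density of the sum holds in this generality if and only if $\alpha\le1/2$. The closest earlier results are the local large deviation bounds of Doney \cite{Doney}, Caravenna and Doney \cite{CD}, and Berger \cite{Berger}. They also cover larger $\alpha$, but they concern i.i.d.\ steps in the domain of attraction of a stable law, and their constants depend on the step distribution. We assume neither identical distribution nor any lower bound on the tails, and our constant is absolute.

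\subsection*{Monotone functions on the cube}
In Section~\ref{sec:cube} we prove that every Lipschitz, coordinatewise nondecreasing $H:[0,1]^n\to[0,1]$ and every nonnegative unit vector $c$ satisfy
\[
\int_{[0,1]^n}\Bigl(\sum_i c_i^{3/2}\sqrt{\partial_iH}\Bigr)^2\le\sqrt{2\pi},
\]
and that no smaller constant works for all $n$. As $H(t)$ tends to the indicator of a half-space through functions of $\langle c,t\rangle$, the left side tends to the volume of a section of the cube. So this is a nonlinear counterpart of Ball's theorem.

\subsection*{Conductance of random resistor networks}
In Section~\ref{sec:net} we consider any finite network whose edges have independent positive conductances with densities at most $m_e$. Let $\sigma^2$ be its $4$-capacity with weights $m_e^{-2}$. We show that the largest possible density of the effective conductance lies between $1/\sigma$ and $\sqrt{2\pi}/\sigma$. We also treat the nonlinear networks whose series law is $S_p$. Earlier work gives variance lower bounds and central limit theorems, under further hypotheses on the conductances or the graph; see Wehr \cite{Wehr} and Rossignol \cite{Rossignol}. For other nonlinear functionals, perturbation methods give lower bounds on fluctuations \cite{Chatterjee} and bounds on the probability of unit intervals \cite{Elboim}. Our estimate applies to intervals of every length on every finite graph, without ellipticity or moment assumptions.

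\section{Basic properties}\label{sec:basic}

Throughout, $C$ denotes an absolute constant that may change from line to line, $|B|$ is the Lebesgue measure of $B\subseteq\RR$, and the numbers $m_i$ are positive and finite.

For positive factors and $p\in[1,\infty]$ we define $S_p$ by \eqref{eq:Sp}. For real factors and $p\in\mathbb{N}$ we set $|S_p|=|\sum X_i^{-p}|^{-1/p}$. Its sign is that of $X_1\cdots X_n$ for even $p$, and that of $\sum X_i^{-p}$ for odd $p$. We also set $S_\infty=1/\max_i(1/X_i)$. These conventions agree with \cite{GL}, and they define $S_p$ almost surely for independent factors with densities.

\begin{definition}[Maximum density]
For a real random variable $X$, let $M(X)\coloneqq\sup_I\PP(X\in I)/|I|$, the supremum being over bounded open intervals.
\end{definition}

This is the essential supremum of the density, and it is infinite if there is no density. We use three standard facts. Adding an independent variable does not increase $M$. By the portmanteau theorem, $M$ is lower semicontinuous under convergence in distribution. Since uniform distributions minimize the variance for a given density bound,
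\begin{equation}\label{eq:var}
\var X\ge\frac{1}{12M(X)^2}.
\end{equation}

\begin{definition}[Capacity]
A \emph{network} is a finite graph $(V,E)$, possibly with parallel edges, together with disjoint sets $V_0,V_1\subseteq V$ joined by a path. A \emph{potential} is a function $v:V\to[0,1]$ equal to $0$ on $V_0$ and to $1$ on $V_1$. Its \emph{drop} on an edge $e=ab$ is $\lambda_e(v)=|v(a)-v(b)|$. For $r>1$ and $x\in[0,\infty)^E$, the \emph{$r$-capacity} is
\[
\capa_r(x)\coloneqq\min_v\sum_{e\in E}x_e\lambda_e(v)^r .
\]
\end{definition}

Thus $\capa_2$ is the usual effective conductance. Each finite $p$ has its own kind of resistor.

\begin{proposition}[Series law]\label{prop:series}
Let $1\le p<\infty$ and $r=1+1/p$. For $n$ edges in series and positive $x_i$,
\[
\capa_r(x)=S_p(x_1,\dots,x_n),\qquad \capa_{2r}(m_1^{-2},\dots,m_n^{-2})^{-1/2}=\|m\|_{2p/(p+2)} .
\]
\end{proposition}
\begin{proof}
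For $s>1$, H\"older's inequality shows that the minimum of $\sum x_i\lambda_i^s$ over $\lambda_i\ge0$ with $\sum\lambda_i\ge1$ is $(\sum x_i^{-1/(s-1)})^{-(s-1)}$. Take $s=r$ and $s=2r$.
\end{proof}

\section{Density bounds for the Shepp $p$-product}\label{sec:density}

We state the main result first, and then the results on sums from which it follows. The longer proofs are in Appendix~\ref{appx:density}.

\begin{theorem}[Maximum density of the Shepp $p$-product]\label{thm:main}
Let $p\in[1,\infty]$. Put $q=2p/(p+2)$ if $p\le2$, and $q=1$ if $p\ge2$.
\begin{enumerate}[\upshape (i)]
\item Let $X_1,\dots,X_n$ be independent with $M(X_i)\le m_i$. If $p\notin\mathbb{N}\cup\{\infty\}$, assume that they are positive. Then
\[
M\bigl(S_p(X_1,\dots,X_n)\bigr)\le C\|m\|_q .
\]
\item For every $n$ and $m$, the supremum of the left side over independent positive factors with $M(X_i)\le m_i$ is at least $\|m\|_q$.
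\end{enumerate}
\end{theorem}

Table~\ref{tab:orders} shows the case of equal bounds. For $p\ge2$ and i.i.d.\ factors as in (i), the normalized products $nS_p(X_1,\dots,X_n)$ studied in \cite[Section~5]{GL} all have density at most $CM(X_1)$, whether or not they converge in distribution.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
$p$ & family with $M(S_p)=n$ & order of $\sup M(S_p)$\\\hline
$1$ & centered Cauchy & $n^{3/2}$\\
$(1,2)$ & & $n^{1/2+1/p}$\\
$2$ & centered normal & $n$\\
$(2,\infty)$ & & $n$\\
$\infty$ & exponential & $n$
\end{tabular}
\bigskip
\caption{Products of $n$ independent factors with $M(X_i)=1$.}
\label{tab:orders}
\end{table}

A bound on the density of $X$ amounts to a power bound on the density of $X^{-p}$.

\begin{definition}[Domination]
A real random variable $U$ is \emph{$(m,\alpha)$-dominated} if its law has density at most $m|u|^{-1-\alpha}$ on $\RR\setminus\{0\}$. An atom at zero is allowed.
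\end{definition}

\begin{theorem}[Sums at the critical exponent]\label{thm:sum}
If $U_1,\dots,U_n$ are independent and $U_i$ is $(m_i,\frac12)$-dominated, then $U_1+\dots+U_n$ is $(C\|m\|_1,\frac12)$-dominated.
\end{theorem}

The other exponents reduce to this one.

\begin{corollary}\label{cor:sum}
Let $0<\alpha\le1$ and $q=\min\bigl(1,2/(1+2\alpha)\bigr)$. If $U_1,\dots,U_n$ are independent and $U_i$ is $(m_i,\alpha)$-dominated, then $U_1+\dots+U_n$ is $(C\|m\|_q,\alpha)$-dominated.
\end{corollary}

By Theorem~\ref{thm:main}(ii) with $p=1/\alpha$, this is optimal up to the value of $C$. In particular, $\|m\|_q$ cannot be replaced by $\|m\|_1$ when $\alpha>1/2$. For $\alpha\le1/2$ we obtain a transition density estimate from an upper bound on the L\'evy measure alone.

\begin{corollary}
Let $0<\alpha\le1/2$. Let $(L_t)$ be a L\'evy process that equals the sum of its jumps, with L\'evy measure at most $m|u|^{-1-\alpha}\,du$. Then $L_t$ is $(Cmt,\alpha)$-dominated for every $t>0$.
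\end{corollary}
\begin{proof}
Let $\Pi_\delta$ be the L\'evy measure restricted to $\{|u|>\delta\}$. For large $n$, apply Corollary~\ref{cor:sum} to $n$ i.i.d.\ variables whose law away from zero is $t\Pi_\delta/n$. Let $n\to\infty$ and then $\delta\to0$. Upper bounds on the probabilities of open sets pass to weak limits.
\end{proof}

\section{From the Shepp $p$-product to networks}\label{sec:app}

In this section $p$ is finite and $r=1+1/p$. For $1\le p\le2$ we set
\[
A_{p,n}\coloneqq
\begin{cases}
\sqrt{2\pi} & p=1,\\
20/(2-p) & 1<p<2,\\
5+\log(1+n^2) & p=2.
\end{cases}
\]
The two theorems below are proved in Appendix~\ref{appx:app}, independently of Section~\ref{sec:density}.

\subsection{Monotone functions on the cube}\label{sec:cube}
The capacity of a general network does not reduce to a sum of independent variables, so characteristic functions are no longer available. We use its monotonicity instead.

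\begin{theorem}[Slicing inequality for monotone functions]\label{thm:cube}
Let $1\le p\le2$. Let $H:[0,1]^n\to[0,1]$ be Lipschitz and nondecreasing in each variable, and let $c_i\ge0$ with $\sum c_i^2=1$. Then
\begin{equation}\label{eq:cube}
\int_{[0,1]^n}\Bigl(\sum_{i=1}^n c_i^{2-1/r}(\partial_iH)^{1/r}\Bigr)^r\le A_{p,n}.
\end{equation}
For $p=1$, no constant smaller than $\sqrt{2\pi}$ works for all $n$. For $p=2$, no constant works for all $n$.
\end{theorem}

The last assertion is the reason why Theorem~\ref{thm:sum} needs a different argument.

\subsection{Conductance of random resistor networks}\label{sec:net}

\begin{theorem}[Maximum density of the conductance]\label{thm:net}
Consider a network with $n$ edges and numbers $m_e>0$. Let $\sigma^2=\capa_{2r}\bigl((m_e^{-2})_{e\in E}\bigr)$. Let $M^*$ be the supremum of $M(\capa_r(X))$ over independent positive $(X_e)_{e\in E}$ with $M(X_e)\le m_e$.
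\begin{enumerate}[\upshape (i)]
\item If $1\le p\le2$, then $\sigma M^*\le A_{p,n}$.
\item If $1\le p<\infty$, then $\sigma M^*\ge1$.
\item If $2<p<\infty$, then $\sigma M^*$ is unbounded over networks.
\end{enumerate}
\end{theorem}

For edges in parallel, the case $p=1$ is \eqref{eq:RB} for positive summands, with a larger constant. For edges in series, it gives Theorem~\ref{thm:main}(i) for $p=1$ and positive factors, with $C=\sqrt{2\pi}$. Another special case is the lattice box.

\begin{corollary}[Conductance of a box]
Give the nearest-neighbor edges of $\{0,\dots,L\}\times\{1,\dots,L\}^{d-1}$ independent positive conductances with densities at most $m$. The effective conductance $G_L$ between the faces $\{x_1=0\}$ and $\{x_1=L\}$ satisfies
\[
M(G_L)\le\sqrt{2\pi}\,mL^{2-d/2},\qquad \var G_L\ge\frac{L^{d-4}}{24\pi m^2}.
\]
\end{corollary}
\begin{proof}
There are $L^{d-1}$ disjoint straight paths between the faces, and each contributes at least $m^{-2}L^{-3}$ to $\sigma^2$. Apply Theorem~\ref{thm:net}(i) with $p=1$, and then \eqref{eq:var}.
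\end{proof}

The order $L^{d-4}$ is the one in the variance bounds of \cite{Rossignol,Wehr}.

\section{Discussion}

Theorem~\ref{thm:main} determines the largest density of the Shepp $p$-product up to an absolute factor, and Theorem~\ref{thm:net} does the same for ordinary resistor networks. Two questions remain open.

First, we have not found the best constants in these two theorems. Both are at least $\sqrt2$: for two equal edges in series, the limit in \eqref{eq:limit} is triangular, with maximum density $\sqrt2/\sigma$. The best constant for ordinary resistor networks therefore lies in $[\sqrt2,\sqrt{2\pi}]$.

Second, for $p=2$ our bound for general networks has a factor of order $\log n$. Theorem~\ref{thm:main} removes it for edges in series, and \eqref{eq:RB} removes it for edges in parallel. We do not know whether it can always be removed.

\appendix

\section{Preliminary results}\label{appx:prelim}

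We take the Rogozin--Ball inequality \eqref{eq:RB} from \cite{BC}; it holds for any independent real random variables with bounded densities. For $N$ summands with densities at most $D$, it gives a bound of order $D/\sqrt N$. The first lemma improves this when the summands also fluctuate on a scale $u$ much larger than $1/D$. Bounding the level sets of a characteristic function through their sumsets is the method of Hal\'asz \cite{Halasz}. The quadratic growth used below is the phenomenon found by Ruzsa \cite{Ruzsa} for sets of large diameter.

\begin{lemma}[Two scales]\label{lem:two}
Let $u,D>0$ and $N\ge1$. Let $Y_1,\dots,Y_N,Z_1,Z_2$ be independent with $M(Z_1),M(Z_2)\le D$. Suppose that $Y_i$ has law $(\kappa_i+\zeta_i)/2$, where $\zeta_i$ is a probability measure on $[-u/2,u/2]$, and $\kappa_i$ is a probability measure on $\{u\le|y|\le2u\}$ with density at most $D$. Then
\[
M(Y_1+\dots+Y_N+Z_1+Z_2)\le C\Bigl(\frac DN+\frac1{u\sqrt N}\Bigr).
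\]
\end{lemma}

\begin{proof}
By scaling we may take $u=1$. Let $\chi$ and $\varphi_i$ be the characteristic functions of $Z_1+Z_2$ and $Y_i$. Plancherel's theorem and the Cauchy--Schwarz inequality give $\int|\chi|\le2\pi D$. By Fourier inversion and $\prod|\varphi_i|\le N^{-1}\sum|\varphi_i|^N$, it suffices to bound $\int|\chi||\varphi_i|^N$ for each $i$. We drop the index $i$.

With $Y'$ an independent copy of $Y$, put
\[
\Delta(t)=\bigl(1-|\varphi(t)|^2\bigr)^{1/2}=2^{-1/2}\bigl\|e^{it(Y-Y')}-1\bigr\|_{L^2},\qquad B_s=\{t:\Delta(t)\le s\}.
\]
The function $\Delta$ is even and subadditive, and it has three further properties.
\begin{enumerate}[\upshape (a)]
\item $\Delta(t)\le2|t|$, because $\Delta(t)^2\le t^2\var Y$.
\item $\Delta(t)\ge|t|/7$ for $|t|\le1$. Indeed, $1/2\le|Y-Y'|\le5/2$ with probability at least $1/2$, and $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$.
\item $|B_{1/2}|\le12D$. Indeed, $|\widehat\kappa|\ge\sqrt3-1$ on $B_{1/2}$, and $\int|\widehat\kappa|^2\le2\pi D$.
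\end{enumerate}
We claim that
\begin{equation}\label{eq:level}
|B_s|\le C(s+Ds^2),\qquad 0<s\le1/2.
\end{equation}
For $s>1/8$ this follows from (c). Let $s\le1/8$ and $k=\lfloor1/(4s)\rfloor\ge1/(8s)$. Suppose that $t_0<\dots<t_L$ lie in $B_s$ and have gaps at least $1$. Consider the $kL$ points
\[
jt_L+(k-1-j)t_0+t_l,\qquad 0\le j<k,\quad 1\le l\le L .
\]
Each is a sum of $k$ elements of $B_s$, so it lies in $B_{1/4}$. When they are listed in the lexicographic order of $(j,l)$, every consecutive difference is one of the gaps $t_l-t_{l-1}$. The intervals of radius $1/8$ about them are therefore disjoint, and by (a) they lie in $B_{1/2}$. So $kL/4\le12D$, which gives $L\le384Ds$.

Now choose $t_0,\dots,t_L$ with $L$ maximal. Every $t\in B_s$ is within distance $1$ of some $t_l$. Since $\Delta(t-t_l)\le2s$, property (b) gives $|t-t_l|\le14s$. Hence $|B_s|\le28s(L+1)$, which proves \eqref{eq:level}.

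Finally, $|\varphi|^N\le e^{-N\Delta^2/2}$. Integrating separately over $B_{1/2}$ and its complement,
\[
\int|\chi||\varphi|^N\le\int_0^\infty Nse^{-Ns^2/2}\,|B_{\min(s,1/2)}|\,ds+2\pi De^{-N/8}\le C\Bigl(\frac1{\sqrt N}+\frac DN\Bigr).\qedhere
\]
\end{proof}

The second lemma says that if small values make a substantial contribution to a sum, then most of its law has bounded density.

\begin{lemma}[Smoothing]\label{lem:smooth}
There is an absolute constant $C_0$ with the following property. Let $U_1,\dots,U_n$ be independent, let $U_i$ be $(m_i,\frac12)$-dominated, and put $\mu=\|m\|_1$. Suppose that $0<\varepsilon\le1$ and
\[
\sum_i\EE\bigl[|U_i|;\,|U_i|\le\varepsilon\bigr]\ge\frac1{18}.
\]
Then the law of $\sum U_i$ is a sum $\nu+\rho$ of nonnegative measures, where $\nu$ has density at most $C_0\mu$ and $\rho(\RR)\le C_0\varepsilon$.
\end{lemma}

\begin{proof}
We will write the law of each $U_i$ as a mixture and choose the components independently. It suffices to show that, given these choices, the sum has density at most $C\mu$ with probability at least $1-C\varepsilon$. Let $a_i$ be the minimum of $\varepsilon$ and a median of $|U_i|$, and let $a=\sum a_i$.

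\emph{Case 1: $a\ge1/144$.} If $a_i>0$, let $\kappa_i$ be the law of $U_i$ given $|U_i|\ge a_i$. This event has probability at least $1/2$. So $\kappa_i$ has density at most $2m_ia_i^{-3/2}$, and we may take it as a mixture component of weight $1/2$. Let $J$ be the random set of indices for which this component is chosen. Given a nonempty $J$, by \eqref{eq:RB} and H\"older's inequality the sum has density at most
\[
2\sqrt2\Bigl(\sum_{i\in J}a_i^3m_i^{-2}\Bigr)^{-1/2}\le2\sqrt2\,\mu\Bigl(\sum_{i\in J}a_i\Bigr)^{-3/2}.
\]
The variable $\sum_{i\in J}a_i$ has mean $a/2$ and variance at most $\varepsilon a/4$. It is therefore at least $a/4$ with probability at least $1-4\varepsilon/a$, as required.

\emph{Case 2: $a<1/144$.} We first select a scale. For $u\in\{\varepsilon2^{-k}:k\ge1\}$, let
\[
w_i(u)=\PP(u<|U_i|\le2u)\,\mathbb{I}_{\{a_i\le u/2\}},\qquad N(u)=\sum_iw_i(u).
\]
Then $\EE[|U_i|;|U_i|\le\varepsilon]\le4a_i+\sum_u2uw_i(u)$, and so
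\begin{equation}\label{eq:mass}
\sum_uuN(u)\ge\frac1{72}.
\end{equation}
Domination gives $uN(u)\le2\mu\sqrt u$. Fix an absolute constant $\theta>0$ with $6\theta+9\theta^{1/3}<1/72$. The scales with $uN(u)<\theta(u/\varepsilon)^{1/4}$ contribute at most $6\theta$ to \eqref{eq:mass}. The scales with $uN(u)<\theta/(\mu^2u)$ contribute at most
\[
\sum_u\min\Bigl(2\sqrt{\mu^2u},\frac{\theta}{\mu^2u}\Bigr)\le9\theta^{1/3},
\]
as one sees by splitting the sum at $\mu^2u=\theta^{2/3}$. Hence some scale $u$ is of neither kind. Fix it, and write $N=N(u)$ and $w_i=w_i(u)$. As $u\le\varepsilon\le1$, we have
\begin{equation}\label{eq:scale}
N\ge\theta/\varepsilon,\qquad N\ge\theta u^{-3/4},\qquad u\sqrt N\ge\sqrt\theta/\mu .
\end{equation}

Call $i$ \emph{good} if $w_i\ge Nm_i/(2\mu)$. The $w_i$ with $i$ good add up to at least $N/2$. For good $i$, let $\kappa_i$ be the law of $U_i$ given $u<|U_i|\le2u$. It has density at most
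\[
D\coloneqq2\mu u^{-3/2}/N .
\]
Let $\zeta_i$ be the law of $U_i$ given $|U_i|\le u/2$. This event has probability at least $1/2$, because $a_i\le u/2<\varepsilon$ is then a median of $|U_i|$. The law of $U_i$ is thus at least $w_i\kappa_i+\zeta_i/2$. So we may take $\kappa_i$ and $(\kappa_i+\zeta_i)/2$ as two mixture components, each of weight $w_i/2$.

The number of indices choosing the first component has mean at least $N/4$ and variance at most its mean. The same holds for the second component. By Chebyshev's inequality, both numbers are at least $N/8$ outside an event of probability at most $32/N\le32\varepsilon/\theta$. We may assume $N\ge32$, since otherwise $\varepsilon>\theta/32$ and we can take $\nu=0$. Outside that event, Lemma~\ref{lem:two} and \eqref{eq:scale} bound the conditional density of the sum by
\[
C\Bigl(\frac{\mu u^{-3/2}}{N^2}+\frac1{u\sqrt N}\Bigr)\le C(\theta^{-2}+\theta^{-1/2})\mu .\qedhere
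\]
\end{proof}

\section{Main proofs}

\subsection{Proofs in Section~\ref{sec:density}}\label{appx:density}
Write $U=U_1+\dots+U_n$, and let $I$ denote a bounded interval. If $U_i$ is $(m_i,\alpha)$-dominated and $x\ne0$, then $U_i/x$ is $(m_i|x|^{-\alpha},\alpha)$-dominated. So for Theorem~\ref{thm:sum} and Corollary~\ref{cor:sum}, it is enough to prove that $\PP(U\in I)\le C\|m\|_q|I|$ whenever $I\subset[1,\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Fix $n$ and write $\mu=\|m\|_1$. Let $K$ be the least constant such that $\PP(U\in I)\le K\mu|I|$ for all $I\subset[1,\infty)$ and all families of at most $n$ variables as in the theorem. If $U\ge1$, then some $|U_i|\ge1/n$; conditioning on the other summands shows that $K\le n^{3/2}<\infty$. By scaling, the sum of any subfamily satisfies
\begin{equation}\label{eq:half}
\PP\Bigl(\sum_{i\in J}U_i\in I'\Bigr)\le2^{3/2}K\mu|I'|\le3K\mu|I'|,\qquad I'\subset[1/2,\infty).
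\end{equation}
We will show that $K\le C+K/2$, which proves the theorem.

Let $\varepsilon=\min(1/18,1/(12C_0))$, let $b_i=\EE[|U_i|;|U_i|\le\varepsilon]$, and let $I\subset[1,\infty)$. Suppose first that $\sum b_i\le1/6$. Since $\sum|U_i|\ge1$ when $U\in I$,
\[
\PP(U\in I)\le\sum_i\EE\bigl[|U_i|;\,|U_i|>\varepsilon,\ U\in I\bigr]+\sum_i\EE\bigl[|U_i|;\,|U_i|\le\varepsilon,\ U\in I\bigr].
\]
In the first sum, conditioning on $U-U_i$ bounds the $i$th term by $m_i\varepsilon^{-1/2}|I|$. In the second, conditioning on $U_i$ and using \eqref{eq:half} bounds it by $3K\mu b_i|I|$. Hence $\PP(U\in I)\le(\varepsilon^{-1/2}+K/2)\mu|I|$.

Suppose now that $\sum b_i>1/6$. We split the sum in two, as is done in \cite[Section~3]{CD}. Each $b_i$ is at most $1/18$, so the indices can be divided into two groups, each with $\sum b_i\ge1/18$. By Lemma~\ref{lem:smooth}, the two group sums have laws $\nu_1+\rho_1$ and $\nu_2+\rho_2$, and
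\[
\PP(U\in I)\le2C_0\mu|I|+(\rho_1*\rho_2)(I).
\]
If $y_1+y_2\in I$, then $y_1\ge1/2$ or $y_2\ge1/2$. Each $\rho_j$ has mass at most $C_0\varepsilon$, and by \eqref{eq:half} it has density at most $3K\mu$ on $[1/2,\infty)$. Therefore
\[
(\rho_1*\rho_2)(I)\le6C_0\varepsilon K\mu|I|\le\tfrac12K\mu|I|.
\]
In both cases $\PP(U\in I)\le(C+K/2)\mu|I|$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Let $I\subset[1,\infty)$, and suppose first that $\alpha\le1/2$. Conditioning on the other summands gives $\PP(U\in I,\,|U_i|>1)\le m_i|I|$. The variables $U_i'=U_i\mathbb{I}_{\{|U_i|\le1\}}$ are $(m_i,\frac12)$-dominated. So by Theorem~\ref{thm:sum},
\[
\PP(U\in I)\le\|m\|_1|I|+\PP\Bigl(\sum_iU_i'\in I\Bigr)\le C\|m\|_1|I| .
\]

Now let $1/2<\alpha\le1$, and put $\delta_i=m_i^q/(2\|m\|_q^q)$. Generate $U_i$ as follows. First draw $W_i$ from the law of $U_i$ given $|U_i|\le\delta_i$, taking $W_i=0$ if that event is null. With probability $\PP(|U_i|\le\delta_i)$, set $U_i=W_i$. Otherwise draw $U_i$ afresh from its law given $|U_i|>\delta_i$.

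Condition on all the $W_i$. The variables $U_i-W_i$ are independent. At $v\ne0$, the density of $U_i-W_i$ is at most
\[
m_i|v+W_i|^{-1-\alpha}\,\mathbb{I}_{\{|v+W_i|>\delta_i\}}\le3m_i\delta_i^{1/2-\alpha}|v|^{-3/2},
\]
because $|v|\le2|v+W_i|$ whenever the indicator is nonzero. Also $|\sum W_i|\le1/2$, so $I-\sum W_i\subset[1/2,\infty)$. Using Theorem~\ref{thm:sum} and $q(\alpha-\frac12)=1-q$, we get
\[
\PP(U\in I)\le C|I|\sum_im_i\delta_i^{1/2-\alpha}=2^{\alpha-1/2}C\|m\|_q|I| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The product $S_\infty$ always equals one of its factors, so $M(S_\infty)\le\|m\|_1$. Let $p<\infty$ and $\alpha=1/p$. By a change of variables, $U_i=X_i^{-p}$ is $(2\alpha m_i,\alpha)$-dominated. By Corollary~\ref{cor:sum}, $U$ is $(C\alpha\|m\|_q,\alpha)$-dominated. Changing variables back cancels the factor $\alpha$, and shows that $|S_p|=|U|^{-\alpha}$ has density at most $2C\|m\|_q$. Finally, $M(S_p)\le M(|S_p|)$.

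(ii) For $p\le2$, combine Proposition~\ref{prop:series} with Theorem~\ref{thm:net}(ii). For $p\ge2$, let $X_i$ be uniform on $(0,1/m_i)$. Since $0<S_p\le\min_iX_i$,
\begin{equation}\label{eq:zero}
M(S_p)\ge\lim_{t\to0^+}\frac{1-\prod_i(1-m_it)}{t}=\|m\|_1 .
\end{equation}
This completes the proof.
\end{proof}

\subsection{Proofs in Section~\ref{sec:app}}\label{appx:app}
Let $T_1,T_2,\dots$ be independent and uniform on $[0,1]$. The integration by parts below is a continuous form of the standard bound on the total influence of a monotone Boolean function \cite[Chapter~2]{ODonnell}. The Student density used for $p=1$ is the known maximizer of R\'enyi entropy of order $1/2$ for a given variance \cite{LYZ}.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $\Phi$ be the integrand of \eqref{eq:cube} evaluated at $(T_1,\dots,T_n)$. Let $\psi\ge0$ be absolutely continuous on $[0,1]$, with $\psi(0)=\psi(1)=0$ and $\psi'\in L^2$, and let $\varepsilon_i\ge0$. Put
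\[
\psi_i=\varepsilon_i+\psi(T_i),\qquad Y_i=-\psi'(T_i).
\]
The $Y_i$ are i.i.d.\ with mean zero. In all our choices $\psi_i>0$ almost surely, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Phi\le\Bigl(\sum_jc_j^2\psi_j^{-p}\Bigr)^{1/p}\sum_ic_i\psi_i\,\partial_iH .
\end{equation}
Write $\EE_J$ for expectation over $(T_i)_{i\in J}$ with the other coordinates fixed. We have $\int_0^1\partial_iH\,dt_i\le1$ and $\int_0^1\psi(t_i)\partial_iH\,dt_i=-\int_0^1\psi'(t_i)H\,dt_i$. As $0\le H\le1$, it follows that
\begin{equation}\label{eq:parts}
\EE_J\sum_{i\in J}c_i\psi_i\,\partial_iH\le\sum_{i\in J}c_i\varepsilon_i+\EE\Bigl(\sum_{i\in J}c_iY_i\Bigr)_+ .
\end{equation}

\emph{The case $1<p\le2$.} Take $\varepsilon_i=c_i+n^{-1/2}$, and suppose that
\begin{equation}\label{eq:norm}
\int_0^1(n^{-1/2}+\psi)^{-p}\le1 .
\end{equation}
The right side of \eqref{eq:parts} is at most $2+\|\psi'\|_2/2$. From \eqref{eq:holder} and $z^{1/p}\le1+z$,
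\[
\Phi\le\sum_ic_i\psi_i\,\partial_iH+\sum_jc_j^2\psi_j^{-p}\sum_{i\ne j}c_i\psi_i\,\partial_iH+\sum_jc_j^3\psi_j^{1-p}\,\partial_jH .
\]
By \eqref{eq:parts} and \eqref{eq:norm}, each of the first two terms has mean at most $2+\|\psi'\|_2/2$. The third has mean at most $1$, since $c_j^3\psi_j^{1-p}\le c_j^{4-p}\le c_j^2$. Thus $\EE\Phi\le5+\|\psi'\|_2$.

It remains to choose $\psi$. Write $s=\min(t,1-t)$. For $p<2$, take
\[
\psi(t)=\Bigl(\frac8{2-p}\Bigr)^{1/p}s^{(p+2)/(4p)} .
\]
Direct integration gives \eqref{eq:norm} and $\|\psi'\|_2\le12(2-p)^{-1/p-1/2}\le15/(2-p)$. For $p=2$, put $L=\log(1+n^2)\le n$ and $\delta=1/(2n^2)$, and take $\psi(t)=\sqrt{2L}\,(\sqrt{s+\delta}-\sqrt\delta)$. Then $n^{-1/2}+\psi\ge\sqrt{2L(s+\delta)}$, which gives \eqref{eq:norm}, and $\|\psi'\|_2=L$. In both cases $\EE\Phi\le A_{p,n}$.

\emph{The case $p=1$.} Let $y(t)$ be the quantile function of the density
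\[
f_0(y)=\frac2{\pi(1+y^2)^2},
\]
which has variance $1$ and characteristic function $(1+|s|)e^{-|s|}$. Take
\[
\psi(t)=\frac1{\pi(1+y(t)^2)},\qquad \varepsilon_i=\frac{c_i^2}{\pi(4-c_i^2)} .
\]
Then $-\psi'=y$, so $Y_i$ has density $f_0$. Partial fractions give
\[
\EE\,\psi_j^{-1}=\int_\RR\frac{2\,dy}{(1+y^2)\bigl(1+\pi\varepsilon_j(1+y^2)\bigr)}=2\pi\Bigl(1-\frac{c_j}2\Bigr).
\]
Put $\tau=\sum c_i^3$ and $G_j=\sum_{i\ne j}c_iY_i$. Expand the product in \eqref{eq:holder}. The terms with $i=j$ have total mean at most $\tau$. To the others we apply \eqref{eq:parts} with $J=\{i:i\ne j\}$. The resulting terms in $\varepsilon_i$ add up to at most $2\pi\sum_ic_i\varepsilon_i(1-c_i^2)\le\tau/2$. Hence
\begin{equation}\label{eq:one}
\EE\Phi\le\frac{3\tau}2+\sum_jc_j^2\Bigl(1-\frac{c_j}2\Bigr)\,2\pi\EE(G_j)_+ .
\end{equation}

Let $\omega(x)=\log(1+x)-x+x^2/2=\int_0^xz^2(1+z)^{-1}dz$ for $x\ge0$. Jensen's inequality gives $\omega(x)\ge x^3/(3+9x/4)$. So for $s\ge0$, the characteristic function of $G_j$ satisfies
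\[
\varphi_j(s)=\exp\Bigl(-\frac{s^2}2+\frac{c_j^2s^2}2+\sum_{i\ne j}\omega(c_is)\Bigr)\ge e^{-s^2/2}\Bigl(1+\frac{c_j^2s^2}2+\frac{(\tau-c_j^3)s^3}{3+9s/4}\Bigr).
\]
Jensen's inequality for the probability density $se^{-s^2/2}$ on $(0,\infty)$ also gives
\[
2\int_0^\infty\frac{se^{-s^2/2}}{3+9s/4}\,ds\ge\frac2{3+\frac94\sqrt{\pi/2}}>\frac13 .
\]
Since $G_j$ is symmetric,
\[
2\pi\EE(G_j)_+=2\int_0^\infty\frac{1-\varphi_j(s)}{s^2}\,ds\le\sqrt{2\pi}-\sqrt{\frac\pi2}\,c_j^2-\frac{\tau-c_j^3}3\le\sqrt{2\pi}-\frac\tau3-\frac{c_j^2}2 .
\]
Insert this in \eqref{eq:one} and use $\sum c_j^4\ge\tau^2$. We obtain
\[
\EE\Phi\le\frac{3\tau}2+\Bigl(1-\frac\tau2\Bigr)\Bigl(\sqrt{2\pi}-\frac\tau3\Bigr)-\frac{\tau^2}4\le\sqrt{2\pi}-\Bigl(\sqrt{\frac\pi2}-\frac76\Bigr)\tau\le\sqrt{2\pi}.
\]

\emph{Optimality.} Suppose that \eqref{eq:cube} holds for all $n$ with a constant $A$. Let $f$ be a positive, continuous, even density of variance $1$. Let $g$ be its quantile function truncated at the levels $\pm k$, so that $g$ is Lipschitz with mean zero. Let $h$ be a smooth distribution function with compactly supported derivative. Take $c_i=n^{-1/2}$ and $H(t)=h(n^{-1/2}\sum g(t_i))$. Then
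\[
\Phi=h'\Bigl(n^{-1/2}\sum_ig(T_i)\Bigr)\Bigl(\frac1n\sum_ig'(T_i)^{1/r}\Bigr)^r .
\]
Let $n\to\infty$, using the central limit theorem and the law of large numbers. Then let $h'$ concentrate at zero, and finally let $k\to\infty$. This gives
\[
A\ge\frac1{\sqrt{2\pi}}\Bigl(\int_\RR f^{1-1/r}\Bigr)^r .
\]
For $p=1$ and $f=f_0$, the right side equals $\sqrt{2\pi}$. For $p=2$, it is infinite when $f$ has tails of order $|y|^{-3}(\log|y|)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Note that $\sigma>0$, because $V_0$ and $V_1$ are joined by a path. Let $v^*$ be a potential attaining $\sigma^2$, with drops $\lambda_e^*$. Put
\[
c_e=\frac{(\lambda_e^*)^r}{m_e\sigma},\qquad E^*=\{e:\lambda_e^*>0\},
\]
so that $\sum c_e^2=1$. Let $v$ be any potential, with drops $\lambda_e$. For $0\le\theta\le1$, the potential $(1-\theta)v^*+\theta v$ has drops at most $(1-\theta)\lambda_e^*+\theta\lambda_e$. Hence $\sum m_e^{-2}((1-\theta)\lambda_e^*+\theta\lambda_e)^{2r}\ge\sigma^2$, with equality at $\theta=0$. Differentiating there gives
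\begin{equation}\label{eq:support}
\sum_{e\in E^*}c_e^2\,\frac{\lambda_e}{\lambda_e^*}\ge1 .
\end{equation}

(i) Write $X_e=Q_e(T_e)$, where $Q_e$ is the quantile function. The function $Q_e(t)-t/m_e$ is nonnegative and nondecreasing. It is therefore an almost everywhere limit of smooth, positive, nondecreasing functions on $[0,1]$. Since $\capa_r$ is continuous and $M$ is lower semicontinuous, we may assume that $Q_e$ is smooth and positive on $[0,1]$, with $Q_e'\ge1/m_e$.

The function $\capa_r$ is a minimum of linear functions with coefficients in $[0,1]$, so it is Lipschitz and nondecreasing. Wherever it is differentiable, its partial derivatives are $\lambda_e^r$, where $\lambda_e$ are the drops of a minimizing potential. Let $F(t)=\capa_r\bigl((Q_e(t_e))_e\bigr)/\sigma$. Almost everywhere, for $e\in E^*$,
\[
\partial_eF\ge\frac{\lambda_e^r}{m_e\sigma}=c_e\Bigl(\frac{\lambda_e}{\lambda_e^*}\Bigr)^r .
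\]
So \eqref{eq:support} gives $\sum_ec_e^{2-1/r}(\partial_eF)^{1/r}\ge1$ almost everywhere.

Given a bounded open interval $I$, apply Theorem~\ref{thm:cube} to $H(t)=|I\cap(-\infty,F(t)]|/|I|$. On $\{F\in I\}$ we have $\partial_eH=\partial_eF/|I|$, so the integrand in \eqref{eq:cube} is at least $1/|I|$ there. Thus $\PP(F(T)\in I)\le A_{p,n}|I|$, which is (i).

(ii) Let $x_e^*=m_e^{-2}(\lambda_e^*)^r$. By \eqref{eq:support} and Jensen's inequality, every potential satisfies
\begin{equation}\label{eq:jensen}
\sum_ex_e^*\lambda_e^r=\sigma^2\sum_{e\in E^*}c_e^2\Bigl(\frac{\lambda_e}{\lambda_e^*}\Bigr)^r\ge\sigma^2,
\end{equation}
with equality if and only if $\lambda_e=\lambda_e^*$ on $E^*$. For $k>0$ take $X_e^{(k)}=kx_e^*+T_e/m_e$, so that $M(X_e^{(k)})=m_e$. Testing with $v^*$ gives
\[
\capa_r(X^{(k)})\le k\sigma^2+\sigma\sum_ec_eT_e .
\]
The drops $\lambda^{(k)}_e$ of a minimizing potential for $X^{(k)}$ therefore satisfy $\sum x_e^*(\lambda_e^{(k)})^r\le\sigma^2+O(1/k)$. The set of potentials is compact, so the equality case of \eqref{eq:jensen} shows that $\lambda_e^{(k)}\to\lambda_e^*$ on $E^*$. By \eqref{eq:jensen} again, $\capa_r(X^{(k)})\ge k\sigma^2+\sum_{e\in E^*}T_e(\lambda_e^{(k)})^r/m_e$. Consequently, almost surely,
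\begin{equation}\label{eq:limit}
\capa_r(X^{(k)})-k\sigma^2\to\sigma\sum_ec_eT_e\qquad\text{as }k\to\infty .
\end{equation}
The limit has variance $\sigma^2/12$, so its maximum density is at least $1/\sigma$ by \eqref{eq:var}. Lower semicontinuity of $M$ gives $M^*\ge1/\sigma$.

(iii) Take $n$ edges in series with $m_e=1$. Then $\sigma=n^{-1/2-1/p}$ by Proposition~\ref{prop:series}, and $M^*\ge n$ by \eqref{eq:zero}. So $\sigma M^*\ge n^{1/2-1/p}$, which is unbounded for $p>2$.
\end{proof}

\end{document}
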